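\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\tZ}{\tilde{\mathbf{Z}}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\hs}{\hat{\mathbf{s}}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\SSq}{\mathrm{SS}}

\title{\bf Exact Finite-Sample Blind Inference on the Linear Discriminant of a Normal Mixture Using Noise Variables}
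\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection pursuit can estimate the linear discriminant of a normal mixture without class labels. We show that the exact tests of discriminant analysis are available without labels as well. One appends $m$ columns of artificial Gaussian noise to the $p$ observed variables, where $p+m<n$, runs any affine invariant blind method, and uses its output in place of the labels, with the sum of squares explained by the noise as the error term. For any number of groups and any unknown common covariance matrix, the resulting statistics have exact $F$ null distributions. This yields tests for mean differences and discriminant coefficients, an exact confidence region for the two-group discriminant and, if $m\ge p$, variable selection with finite-sample control of the false discovery rate. We then study local power for one linear hypothesis and two groups with fixed proportions and separation. A single blind method, free of unknown parameters but not known to be computable in polynomial time, gives an exact test that is asymptotically maximin among all tests if $p=o(n)$. The same test is asymptotically most powerful among invariant tests if $p/n\to\gamma\in(0,1)$ and $p$ avoids a set of $o(n)$ exceptional dimensions.
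\end{abstract}

\section{Introduction}\label{sec:intro}

Linear discriminant analysis (LDA) comes with an exact small-sample theory. Given labelled observations from two normal groups with means $\bmu_1,\bmu_2$ and covariance matrix $\bSi$, one can test whether a variable has the same mean in both groups, whether it is needed in the discriminant direction $\bth:=\bSi^{-1}(\bmu_2-\bmu_1)$, and whether $\bth$ is parallel to a given vector. In each case the null distribution is an $F$-distribution, whatever the parameters \citep{fisher1940,rao1948}. The same questions are asked in clustering, where the labels are missing. Estimated labels cannot simply be substituted, because they have been chosen to make the groups look different.

Point estimation is better understood. \citet{pena2001} and \citet{loperfido2013} showed that kurtosis and skewness identify $\bth$ ``blindly'', that is, without labels. \citet{rnv2021} asked what blindness costs. They proved that the limiting covariance matrices of the corresponding projection pursuit estimators are multiples of that of LDA, and \citet{rnv2025} extended the proportionality to all asymptotically normal affine equivariant estimators. These limits say little about a given data set. They are taken in fixed dimension and, for projection pursuit, concern global optimizers, which an algorithm may miss. The variances diverge when the groups merge or the index becomes uninformative. In the simulations of \citet{rnv2021}, weakly separated groups in three dimensions had not reached the limit at $n=32000$.

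In this paper we ask whether the exact theory of LDA survives the loss of the labels, and at what cost in power. The device we use is to append $m$ artificial noise variables to the data before the blind method is run. An affine invariant method cannot distinguish them from the uninformative directions of the real data, so the extent to which it fits them measures its overfitting. We obtain two main results.
\begin{itemize}
\item[1)] \textit{Exactness} (Theorems \ref{thm:F} and \ref{thm:reg}). For normal groups with a common covariance matrix and $p+m<n$, the tests of Fisher and Rao have blind versions with exact $F$ null distributions. Nothing is assumed about the number, sizes or separation of the groups, and nothing about the method except affine invariance. In particular, the method may stop at a local optimum or fail altogether.
\item[2)] \textit{Optimality} (Theorem \ref{thm:opt}). For two groups with fixed proportions and separation, and one linear hypothesis, a single such test has optimal local asymptotic power. If $p=o(n)$, it is maximin among all tests. If $p/n\to\gamma\in(0,1)$, it is most powerful among invariant tests, outside $o(n)$ exceptional values of $p$. The competing tests need only be asymptotically valid and may use the true proportions and separation.
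\end{itemize}

Most finite-sample work on inference after clustering is selective, meaning that it tests hypotheses about the estimated clusters \citep{gao2024}. The single-variable test of \citet{chen2023} requires $\bSi$ to be known. \citet{chen2026} allow an unknown $\bSi$, for the hypothesis that all observations in two estimated clusters have the same mean vector. Our hypotheses instead concern the latent groups, and leave them free to differ in the untested directions. The closest work is that of \citet{wang2024}, who test latent mean differences by data splitting and also exploit a rotational symmetry of the clustering rule. Their control of the false discovery rate is asymptotic and is derived for $\bSi=\bo I_p$. We know of no earlier blind tests of these hypotheses that are exact for unknown $\bSi$ and have optimal power.

Several of our ingredients have precedents. Artificial variables have been used to tune variable selection \citep{wu2007}, to estimate dimension \citep{luo2021} and to guard against over-clustering \citep{denadel2025}. In regression with Gaussian covariates, where a response is observed, rotational symmetry underlies asymptotic results on estimation error \citep{zhao2022,bellec2022} as well as exact conditional procedures \citep{huang2020,xu2026}. The information bound that appears for $p=o(n)$ is familiar from independent component analysis \citep{pham1997}. For proportional dimension, we adapt the pinning and overlap concentration arguments of Bayesian inference \citep{montanari2008,barbier2021}, with the dimension as the perturbation parameter, and combine them with a projection lemma in the spirit of \citet{diaconis1984}.

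Section \ref{sec:exact} develops the finite-sample theory. Section \ref{sec:power} gives the power of the tests, the optimality theorem and a comparison with LDA. Limitations are discussed in Section \ref{sec:disc}, and the proofs are collected in Appendix \ref{sec:proofs}.

\section{Inference on the linear discriminant}\label{sec:exact}

Let the labels $y_1,\ldots,y_n\in\{1,\ldots,K\}$, $K\ge1$, have an arbitrary joint distribution. Given the label vector $\bo y$, the observations are independent and
\begin{align}\label{eq:model}
\bo x_i\mid\bo y\sim\mathcal N_p(\bmu_{y_i},\bSi),
\end{align}
where $\bSi$ is positive definite. The discriminant subspace is $\Theta:=\bSi^{-1}\mathrm{span}(\bmu_2-\bmu_1,\ldots,\bmu_K-\bmu_1)$. By the \textit{two-group case} we mean that $K=2$ and $\bo h:=\bmu_2-\bmu_1\ne\bo 0$, so that $\Theta$ is spanned by $\bth=\bSi^{-1}\bo h$. We write $\X$ for the $n\times p$ data matrix. A tilde denotes centering of columns, $\bo P_U$ is the orthogonal projection onto a subspace $U$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

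\subsection{Unblind inference}

Fix matrices $\bo A\in\mathbb R^{p\times l}$ and $\bo B\in\mathbb R^{p\times r}$, with $l\ge0$ and $r\ge1$, such that $(\bo A,\bo B)$ has full column rank. Rao's hypothesis of no additional information is
\begin{align*}
H(\bo B\mid\bo A):\quad\mbox{the distribution of $\bo B'\bo x$ given $\bo A'\bo x$ is the same in all groups.}
\end{align*}
In the two-group case it contains the three questions of Section \ref{sec:intro}:
\begin{itemize}
\item[(M)] the mean hypothesis $\bo b'\bo h=0$, with $\bo A$ empty and $\bo B=\bo b$;
\item[(C)] the coefficient hypothesis $\bo b'\bth=0$, with $\bo A$ a basis of $\bo b^\perp$ and $\bo B=\bo b$;
\item[(D)] the direction hypothesis $\bth\propto\bo b$, with $\bo A=\bo b$ and $\bo B$ a basis of $\bo b^\perp$.
\end{itemize}
For a coordinate vector $\bo b$, hypothesis (C) says that the variable is irrelevant for clustering in the sense of \citet{raftery2006}.

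For a given response vector, let $\SSq(\bo A)$ be the regression sum of squares on $\tX\bo A$, and define $\SSq(\bo A,\bo B)$ likewise. The classical two-group test takes $\bo y$ as the response and divides $\{\SSq(\bo A,\bo B)-\SSq(\bo A)\}/r$ by the residual mean square. Under $H(\bo B\mid\bo A)$, the ratio has the distribution $F_{r,n-1-l-r}$.

\subsection{Blind inference}

Let $\Z$ be an $n\times m$ matrix of independent standard normal variables, generated independently of $(\X,\bo y)$. Assume throughout that $m\ge1$ and $d:=p+m<n$, and let
\begin{align*}
V:=\mathrm{span}(\tX,\tZ)\subset\mathbb R^n.
\end{align*}
Thus $V$ consists of all centered one-dimensional projections of the augmented data. We call a random unit vector $\hs\in V$ a \textit{blind score} if its conditional distribution given $(\X,\Z,\bo y)$ depends only on $V$.

Two augmented data sets of full rank have the same $V$ precisely when they differ by an invertible affine transformation. The definition therefore expresses affine invariance, while allowing random starting values. It covers projection pursuit with any location and scale invariant index, invariant coordinate selection, the EM algorithm for normal mixtures with unrestricted covariance started from a random partition, and $k$-means on whitened data. It does not cover principal components or $k$-means on raw data. An output that is defined only up to sign is given a random sign. An output outside $V$, such as a cluster indicator, is projected onto $V$ and normalized, provided that the projection is non-zero.

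\subsubsection*{Tests of additional information}

Take $\hs$ as the response, and let $\SSq(\bo A,\bo B,\Z)$ be its regression sum of squares on $(\tX\bo A,\tX\bo B,\tZ)$. The classical statistic needs one change: the error term is now the sum of squares explained by the noise.

\begin{theorem}\label{thm:F}
Under model \eqref{eq:model}, let $\hs$ be any blind score. If $H(\bo B\mid\bo A)$ holds, then
\begin{align}\label{eq:F}
F:=\frac{\{\SSq(\bo A,\bo B)-\SSq(\bo A)\}/r}{\{\SSq(\bo A,\bo B,\Z)-\SSq(\bo A,\bo B)\}/m}\sim F_{r,m},
\end{align}
and $F$ is independent of $(\bo y,V,\hs)$.
\end{theorem}

One run of the blind method serves all hypotheses, and the sample is not split. Moreover, the analyst may try many indices, starting values and numbers of groups, and keep the most convincing result. As long as the choice uses only $V$, its outcome is again a blind score.

\subsubsection*{Confidence regions and variable selection}

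The next result describes the joint behavior of all coefficients. Let $(\tX,\tZ)=\bo Q\bo R$, where $\bo Q$ has orthonormal columns and $\bo R$ is $d\times d$ upper triangular with positive diagonal. Let $\X^\circ$ consist of the first $p$ columns of $\bo R$, and put $\bo y^\circ:=\bo Q'\hs$. The regression of $\bo y^\circ$ on $\X^\circ$, without intercept, has $d$ observations and $m$ residual degrees of freedom. Its coefficient vector and residual mean square are
\begin{align*}
\hat{\bth}:=(\tX'\tX)^{-1}\tX'\hs,\qquad\hat\sigma^2:=\|\hs-\tX\hat{\bth}\|^2/m.
\end{align*}
In the two-group case, let $\s:=\tX\bth/\|\tX\bth\|$ be the true score, $\omega$ the angle between $\hs$ and $\s$, and $\bo u:=\X^\circ\bth/\|\X^\circ\bth\|$.

\begin{theorem}\label{thm:reg}
Under model \eqref{eq:model}, let $\hs$ be any blind score. Given $(\bo R,\bo y)$, the distribution of $\bo y^\circ$ is invariant under every orthogonal transformation of $\mathbb R^d$ that fixes $\X^\circ\Theta$ pointwise. In the two-group case,
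\begin{align}\label{eq:rep}
\bo y^\circ=\cos(\omega)\,\bo u+\sin(\omega)\,\bxi,
\end{align}
where, given $(\bo R,V,\s,\hs)$, the vector $\bxi$ is uniform on the unit sphere of $\bo u^\perp$.
\end{theorem}

Equation \eqref{eq:rep} is a finite-sample form of the proportionality found by \citet{rnv2021,rnv2025}: blind methods differ only through the distribution of one angle. The symmetry in Theorem \ref{thm:reg} is also that of a Gaussian linear model with design $\X^\circ$ and coefficient vector in $\Theta$. Procedures that rest on this symmetry carry over unchanged. Below, variable $j$ is called null if every vector in $\Theta$ has $j$th coordinate zero.

\begin{corollary}\label{cor:main}
Under model \eqref{eq:model}, the following hold for any blind score.
\begin{itemize}
\item[1)] In the two-group case with $p\ge2$,
\begin{align}\label{eq:cone}
\frac{\min_{c\in\mathbb R}\|\tX(\hat{\bth}-c\bth)\|^2}{(p-1)\hat\sigma^2}\sim F_{p-1,m}.
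\end{align}
\item[2)] Given $\bo R$, the $t$-statistics of the null variables have the same joint distribution as in the Gaussian linear model with design $\X^\circ$.
\item[3)] If $m\ge p$, the knockoff+ filter of \citet{barber2015}, applied to $(\X^\circ,\bo y^\circ)$, controls the false discovery rate at its nominal level.
\end{itemize}
\end{corollary}

Inverting \eqref{eq:cone} gives an exact confidence cone for the direction of $\bth$, centered at $\hat{\bth}$. The pivot also tells how well the blind method has done on the data at hand. If $\hat\rho$ is the unobservable sample correlation between $\X\hat{\bth}$ and $\X\bth$, then \eqref{eq:cone} states that the ratio of $1-\hat\rho^2$ to the statistic $(p-1)\hat\sigma^2/\|\tX\hat{\bth}\|^2$ is $F_{p-1,m}$. Hence the realized error is estimated with vanishing relative error as $p,m\to\infty$, uniformly over two-group models and blind scores.

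\section{Power of the blind tests}\label{sec:power}

\subsection{Theoretical properties}

In this section we consider the two-group case with $p\ge2$ and independent labels having probabilities $\alpha_1$ and $\alpha_2=1-\alpha_1$. The proportion $\alpha_1\in(0,1)$ and the separation $\tau:=\bo h'\bSi^{-1}\bo h>0$ are fixed, and $\beta:=\alpha_1\alpha_2$. The dimension, the other parameters and $\bo b$ may vary with $n$. Let $S$ be $\bth'\bo x$ standardized to mean zero and unit variance, let $f$ be its density, and put
\begin{align*}
\psi:=-f'/f,\qquad J:=\E\{\psi(S)^2\}.
\end{align*}
These depend only on $(\alpha_1,\tau)$, and $J>1$ because $S$ is not normal.

We test (M) or (C) at a fixed level $\alpha\in(0,1)$. With $\bOm:=\Cov(\bo x)$, the departure from the hypothesis is measured by
\begin{align*}
\rho:=\frac{\bo b'\bOm\bth}{(\bo b'\bOm\bo b\cdot\bth'\bOm\bth)^{1/2}}\quad\mbox{for (M)},\qquad
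\rho:=\frac{\bo b'\bth}{(\bo b'\bOm^{-1}\bo b\cdot\bth'\bOm\bth)^{1/2}}\quad\mbox{for (C)}.
\end{align*}
Since $\bOm\bth=(1+\beta\tau)\bo h$, both hypotheses state that $\rho=0$. Let $\mathcal P_n(t)$ be the set of models with the given $(\alpha_1,\tau)$ and $\rho/\sqrt{1-\rho^2}=\pm t/\sqrt n$.

A possibly randomized test is called \textit{invariant} if it is unchanged by the invertible maps $\X\mapsto\X\bo T+\bo 1\bo c'$ that preserve the hypothesis. These are the maps with $\bo T\bo b\propto\bo b$ for (M), and $\bo T'\bo b\propto\bo b$ for (C). The tests \eqref{eq:F} are invariant, and the power of an invariant test is constant on $\mathcal P_n(t)$.

If $p/n\to\gamma\in[0,1)$, all limiting powers can be expressed through
\begin{align*}
\Pi(t,\kappa):=\mathbb P\{|g+t\lambda(\kappa)|>z_{1-\alpha/2}\},\qquad
\lambda(\kappa):=\begin{cases}\kappa/\sqrt{1+\kappa^2}&\mbox{for (M)},\\ \kappa\sqrt{1-\gamma}&\mbox{for (C)}.\end{cases}
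\end{align*}
Here and below $g$ is a standard normal variable, and $z_{1-\alpha/2}$ is its quantile.

\begin{theorem}\label{thm:power}
In the setting of this section, let $n\to\infty$ and $p/n\to\gamma\in[0,1)$, and fix $t$.
\begin{itemize}
\item[1)] Let $m\to\infty$ and, for a sequence of blind scores, put $\kappa_n:=\sqrt{d/n}\,|\cot\omega|$. If $\kappa_n\to_p\kappa\in[0,\infty)$, the power of the test \eqref{eq:F} on $\mathcal P_n(t)$ tends to $\Pi(t,\kappa)$. If only $\kappa_n\ge\kappa-o_p(1)$, its lower limit is at least $\Pi(t,\kappa)$.
\item[2)] The power of the classical unblind test on $\mathcal P_n(t)$ tends to $\Pi(t,\sqrt{\beta\tau})$.
\end{itemize}
\end{theorem}

Thus the overall accuracy of a score determines its power for every individual contrast. No linearization or consistency of the estimator is required.

\subsection{Optimal choice of the score}

The noise variables can also be used to choose between scores. Let $m:=\lceil\sqrt n\rceil$, assume that $p+2m<n$, and proceed as follows.
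\begin{itemize}
\item[i)] Enlarge $V$ to a space $V^+$ by appending another $m$ centered noise variables.
\item[ii)] For each value of $(\alpha_1,\tau)$ in the grid $\{(i/(2n),j/n):1\le i<2n,\ 1\le j\le n^2\}$, compute two unit vectors of $V^+$. The \textit{likelihood candidate} maximizes the projection index $\sum_i\log f(\sqrt n\,v_i)$. The \textit{posterior candidate} is a leading eigenvector of $\E(\s\s'\mid V^+)$. Ties are broken measurably using $V^+$ only.
\item[iii)] Select the candidate $\bo v$ with the smallest $\|\bo v-\bo P_V\bo v\|$, and set $\hs^*:=\bo P_V\bo v/\|\bo P_V\bo v\|$.
\end{itemize}
The conditional expectation in ii) involves no prior, because the distribution of $(\s,V^+)$ depends on the parameters only through $(\alpha_1,\tau)$. The vector $\hs^*$ is a blind score and uses no unknown quantity. By Theorem \ref{thm:F}, the associated test has exact level $\alpha$. Denote its power on $\mathcal P_n(t)$ by $\pi_n^*(t)$.

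\begin{theorem}\label{thm:opt}
In the setting of this section, fix $t$ and let $\phi_n$ be any tests based on $\X$, possibly depending on $(\alpha_1,\tau)$, with $\limsup_n\sup_{\mathcal P_n(0)}\E(\phi_n)\le\alpha$.
\begin{itemize}
\item[1)] If $p/n\to0$, then
\begin{align*}
\limsup_{n\to\infty}\inf_{\mathcal P_n(t)}\E(\phi_n)\le\lim_{n\to\infty}\pi_n^*(t)=\Pi(t,\sqrt{J-1}).
\end{align*}
\item[2)] There are sets $\mathcal E_n$ of $o(n)$ integers, depending only on $(n,\alpha_1,\tau)$, with the following property. If $p/n\to\gamma\in(0,1)$, $p\notin\mathcal E_n$ and the $\phi_n$ are invariant, then
\begin{align*}
\sup_{\mathcal P_n(t)}\E(\phi_n)\le\pi_n^*(t)+o(1),\qquad
\pi_n^*(t)=\Pi\left(t,\sqrt{\frac{\gamma q_n}{1-q_n}}\right)+o(1).
\end{align*}
Here $q_n$ is the expected largest eigenvalue of $\E\{\s\s'\mid\mathrm{span}(\tX)\}$, and $\limsup_n q_n<1$.
\end{itemize}
\end{theorem}

In part 2) the true score cannot be estimated consistently from $\mathrm{span}(\tX)$, and a local expansion of the likelihood is of no help. The proof shows instead that every invariant test is asymptotically matched by a test based on one number, the inner product between the tested direction and the leading posterior eigenvector. We have no closed form for $q_n$. Lemma \ref{lem:lik} and a diagonal argument show that $\liminf_n q_n\to1$ as $\gamma\to0$, so the power exceeds the level at least for small $\gamma$.

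\subsection{Asymptotic comparisons}

For hypothesis (C), Theorem \ref{thm:power} shows that the ratio of the squared noncentralities of the blind and unblind tests is $\kappa^2/(\beta\tau)$. For moment-based indices we recover the efficiencies of \citet{rnv2021}, now attached to exact tests.

\begin{corollary}\label{cor:pp}
In the setting of this section, fix $p$ and $m$. Let $\hs$ maximize squared skewness, squared excess kurtosis or a convex combination of them, and suppose that the population index is not identically zero. Let $C_{\mathrm{PP}}$ be the corresponding constant of proportionality in Theorems 2--4 of \citet{rnv2021}. Then, for (C) and on $\mathcal P_n(t)$, the statistic \eqref{eq:F} converges in distribution to a noncentral $F_{1,m}$ with noncentrality parameter $t^2\beta\tau/C_{\mathrm{PP}}$.
\end{corollary}

These tests thus have efficiency $1/C_{\mathrm{PP}}$ as $m\to\infty$. By Theorem \ref{thm:opt}, the best efficiency for $p=o(n)$ is
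\begin{align}\label{eq:eff}
\frac{J-1}{\beta\tau}=1-\frac{1+\beta\tau}{\beta}\,\E\{\Var(y\mid\bo x)\}\ge1-\frac{1+\beta\tau}{2\sqrt\beta}\,e^{-\tau/8}.
\end{align}
This tends to one as $\tau\to\infty$ for every $\alpha_1$. \citet{rnv2021} observed that their indices remain inferior to LDA in this limit when $|\alpha_1-1/2|>1/\sqrt{12}$, and suggested that small groups are especially difficult without labels. By \eqref{eq:eff}, that loss is due to the indices and can be avoided by a blind method.

\section{Discussion}\label{sec:disc}

In a normal mixture with a common covariance matrix and $p+m<n$, missing labels reduce the power of discriminant analysis but leave exact inference possible. In the two-group regimes of Theorem \ref{thm:opt}, insisting on exactness causes no further asymptotic loss.

The results have limitations. The tests are randomized through $\Z$, and their exactness relies on the normality of the tested directions. If $p$ is too large, they apply only to a subset of variables chosen in advance. Our study is theoretical, and we have not examined finite-sample power numerically.

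The score $\hs^*$ requires global optimization and high-dimensional integration. A fast general substitute may not exist, since \citet{davis2021} conjecture that polynomial-time clustering of balanced groups with unknown covariance requires $n$ of order $p^2$. This affects only the power. Any fast affine invariant algorithm gives exact inference, and \eqref{eq:cone} measures how well it has worked.

Two questions about part 2) of Theorem \ref{thm:opt} remain open. The exceptional dimensions include those near which the attainable accuracy changes abruptly, and we do not know what happens there. We also do not know whether the comparison extends, in the maximin sense, to tests that are not invariant.

\appendix
\numberwithin{lemma}{section}
\numberwithin{equation}{section}

\section{Proofs of technical results}\label{sec:proofs}

``Uniform'' refers to the rotation invariant distribution. We repeatedly use the fact that the squared length of the projection of a fixed unit vector onto a uniform $i$-dimensional subspace of a $j$-dimensional space is $\mathrm{Beta}\{i/2,(j-i)/2\}$. The orthogonal complement of $U$ in $W$ is denoted by $W\ominus U$. The letter $C$ denotes constants depending only on $(\alpha_1,\tau)$.

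The denominator of \eqref{eq:F} is almost surely positive. For $K=1$ this holds because the corresponding subspace is uniform in $V$ given $(V,\hs)$. In general, the distribution of $(\X,\Z,\hs)$ is absolutely continuous with respect to its distribution for $K=1$. In particular $\hat\sigma>0$, and hence $\sin\omega>0$.

\subsection*{Finite-sample results}

\begin{proof}[Proof of Theorem \ref{thm:F}]
Put $\bo B_0:=\bo B-\bo A(\bo A'\bSi\bo A)^{-1}\bo A'\bSi\bo B$. The hypothesis says that $\bo B_0'\bmu_j$ does not depend on $j$. Let $\bo D$ be a basis of $\{\bo v:\bo B_0'\bSi\bo v=\bo 0\}$, a space that contains the columns of $\bo A$. Given $(\X\bo D,\bo y)$, the matrix
\begin{align*}
\bo G:=\big(\X\bo B_0(\bo B_0'\bSi\bo B_0)^{-1/2},\ \Z\big)
\end{align*}
has independent standard normal entries, apart from an additive constant in each column.

Let $L:=\mathrm{span}(\bo 1,\X\bo A)^\perp$, which is a function of $\X\bo D$ and has dimension $n-1-l\ge r+m$. The columns of $\bo P_L\bo G$ are conditionally independent standard normal vectors of $L$. Let $W$ be their span and $W_1$ the span of the first $r$ of them. The conditional distribution of $(W_1,W)$ is invariant under orthogonal maps of $L$. Hence $W_1$ is uniform in $W$ given $(\X\bo D,\bo y,W)$.

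Now $V=\mathrm{span}(\tX\bo D)+W$ is a function of the conditioning variables. By the definition of a blind score, $W_1$ remains uniform in $W$ when we also condition on $\hs$. The two differences in \eqref{eq:F} are $\|\bo P_{W_1}\hs\|^2$ and $\|\bo P_W\hs\|^2-\|\bo P_{W_1}\hs\|^2$. Since $\|\bo P_{W_1}\hs\|^2/\|\bo P_W\hs\|^2$ is conditionally $\mathrm{Beta}(r/2,m/2)$, both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Given $\bo y$, the log-density of $(\X,\Z)$ is, up to a constant,
\begin{align*}
-\frac12\sum_i\bo x_i'\bSi^{-1}\bo x_i-\frac12\|\Z\|^2+n\bmu_1'\bSi^{-1}\bar{\bo x}+\sum_i(\bmu_{y_i}-\bmu_1)'\bSi^{-1}\bo x_i.
\end{align*}
It depends on the data only through the column means, $\bo R$ and the vectors $\tX\bo v=\bo Q\X^\circ\bo v$, $\bo v\in\Theta$. Lebesgue measure is invariant under left multiplication by orthogonal matrices fixing $\bo 1$. It therefore factors into the uniform measure for the frame $\bo Q$ in $\bo 1^\perp$ and a measure for the means and $\bo R$.

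Condition on $\bo y$, the means and $\bo R$, and let $\bo O$ be an orthogonal matrix fixing $\X^\circ\Theta$ pointwise. The map $\bo Q\mapsto\bo Q\bo O$ preserves the uniform measure, the conditional density and $V$. Thus $(\bo Q,\hs)$ and $(\bo Q\bo O,\hs)$ have the same conditional distribution, proving the first claim. In the two-group case the map also preserves $\s=\bo Q\bo u$. Hence, given $(\bo R,V,\s,\hs)$, the frame $\bo Q$ is uniform among the orthonormal bases of $V$ satisfying $\bo Q\bo u=\s$. This gives \eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Part 1) is Theorem \ref{thm:F} for hypothesis (D) with $\bo b=\bth$.

For part 2), the $t$-statistic of variable $j$ is $\bo a_j'\bo y^\circ/\hat\sigma$, where $\bo a_j$ is the normalized residual of the $j$th column of $\X^\circ$ on the others. For null $j$, the vector $\bo a_j$ lies in $(\X^\circ\Theta)^\perp$, as does the residual space of the regression. The null statistics thus depend only on the direction of the projection of $\bo y^\circ$ onto $(\X^\circ\Theta)^\perp$. This direction is uniform both here and in the Gaussian linear model.

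For part 3), recall that a knockoff matrix $\X^\dagger$, which exists as $d\ge2p$, has the same Gram matrix as $\X^\circ$ and makes $(\X^\circ)'(\X^\circ-\X^\dagger)$ diagonal. The knockoff statistics $W_1,\ldots,W_p$ are functions of the Gram matrix of $(\X^\circ,\X^\dagger)$ and of $(\X^\circ,\X^\dagger)'\bo y^\circ$, and swapping the $j$th pair of columns changes only the sign of $W_j$. The proof of Theorem 2 in \citet{barber2015} gives the claimed control whenever the distribution of $(W_1,\ldots,W_p)$ is invariant under sign changes of null coordinates. If the $j$th pair of columns coincide, then $W_j=0$. Otherwise, the reflection along their difference swaps them and fixes all other columns. Applied to $\bo y^\circ$, it changes only the sign of $W_j$. For null $j$ it fixes $\X^\circ\Theta$, so Theorem \ref{thm:reg} gives the required invariance.
\end{proof}

\subsection*{Limiting power}

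Let $V_X:=\mathrm{span}(\tX)$, and let $\bo a$ be the unit vector along $\tX\bo b$ for (M), and along $\tX(\tX'\tX)^{-1}\bo b$ for (C). The pair $(V_X,\pm\bo a)$ is a maximal invariant. To find its distribution on $\mathcal P_n(t)$, we may use \textit{canonical coordinates}, in which
\begin{align*}
\X=(\bo S,\bo g_2,\ldots,\bo g_p),\qquad\bo b=\bo e_2+t\bo e_1/\sqrt n.
\end{align*}
Here $\bo S$ is a sample from $f$ and the $\bo g_j$ are independent standard normal vectors. Then $\bSi=\mathrm{diag}\{(1+\beta\tau)^{-1},1,\ldots,1\}$, $\bth=\{\tau(1+\beta\tau)\}^{1/2}\bo e_1$ and $\s=\tilde{\bo S}/\|\tilde{\bo S}\|$. The substitution $\bo g_2\mapsto-\bo g_2$ shows that the sign of $t$ is immaterial. Given $\s$, each of $V_X$, $V$ and $V^+$ is uniform among the subspaces of $\bo 1^\perp$ of its dimension that contain $\s$. The variable $\zeta:=\bo g_2'\s$ is standard normal and independent of $(\s,V_X,V,\hs)$, because these involve $\bo g_2$ only through its component orthogonal to $\s$.

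\begin{lemma}\label{lem:rho}
Let $p/n\to\gamma\in[0,1)$ and $\rho_n(t):=\bo a'\s$. Put $z(t):=t+\zeta$ for (M), and $z(t):=t\sqrt{1-\gamma}$ for (C). Then $\sqrt n\rho_n(t)-z(t)$ and its derivative in $t$ tend to zero in probability, uniformly on compact sets.
\end{lemma}

\begin{proof}
For (M) we have $\sqrt n\rho_n(t)=(\zeta+t\|\tilde{\bo S}\|/\sqrt n)/\|\tilde{\bo g}_2/\sqrt n+t\tilde{\bo S}/n\|$, and the law of large numbers applies. For (C), put $\bo w_j:=\tX(\tX'\tX)^{-1}\bo e_j$. Then $\sqrt n\rho_n(t)=t/(\|\tilde{\bo S}\|\,\|\bo w_2+t\bo w_1/\sqrt n\|)$. The quantity $\|\bo w_j\|^{-2}$ is the residual sum of squares of column $j$ on the others. It is $\chi^2_{n-p}$ for $j=2$, and $\|\tilde{\bo S}\|^2$ times a $\mathrm{Beta}\{(n-p)/2,(p-1)/2\}$ variable for $j=1$. Both equal $n\{1-\gamma+o_p(1)\}$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
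We may assume that $t\ne0$. For part 1), write $F=m(\bo a'\hs)^2/\|\bo N\hs\|^2$, where $\bo N$ is the projection of rank $m$ that defines the denominator of \eqref{eq:F}. Put $c_n:=n\|\bo N\s\|^2/m$. For (C), $c_n=0$. For (M), the range of $\bo N$ is uniform in $\mathrm{span}(\bo 1,\bo a)^\perp$ given $\X$, so $c_n\to_p1$. Note that $\bo a^\circ:=\bo Q'\bo a$, $\bo N^\circ:=\bo Q'\bo N\bo Q$ and $\zeta$ are functions of $\bo R$.

As $F$ does not depend on the sign of $\hs$, we may take $\cos\omega\ge0$ in \eqref{eq:rep}. Then
\begin{align*}
\frac{\sqrt d\,\bo a'\hs}{\sin\omega}=\kappa_n\sqrt n\rho_n+\sqrt{1-\rho_n^2}\,\zeta_n,\qquad
\sqrt{\frac dm}\,\frac{\bo N^\circ\bo y^\circ}{\sin\omega}=\kappa_n\sqrt{\frac nm}\,\bo N^\circ\bo u+\sqrt{\frac dm}\,\bo N^\circ\bxi.
\end{align*}
Here $\zeta_n$ is $\sqrt d$ times a coordinate of a uniform unit vector of $\mathbb R^{d-1}$, and is independent of $(\bo R,\kappa_n)$. Since $m\to\infty$, $\zeta_n$ is asymptotically standard normal and $(d/m)\|\bo N^\circ\bxi\|^2\to_p1$. The inner product of $\sqrt{n/m}\,\bo N^\circ\bo u$ and $\sqrt{d/m}\,\bo N^\circ\bxi$ has conditional mean zero and variance at most $2c_n/m$. Consequently,
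\begin{align*}
F=\frac{(\kappa_n\sqrt n\rho_n+\sqrt{1-\rho_n^2}\,\zeta_n)^2}{1+\kappa_n^2c_n}\,\{1+o_p(1)\}.
\end{align*}
Consider a subsequence along which $\kappa_n$ converges in distribution to some $\kappa_\infty$ in $[0,\infty]$. The variables $\kappa_n,\zeta,\zeta_n$ are independent, so Lemma \ref{lem:rho} shows that the power tends to $\E\{\Pi(t,\kappa_\infty)\}$. As $\Pi$ is increasing in $\kappa$, both claims of part 1) follow.

For part 2), use $\bo B_0$ and $L$ from the proof of Theorem \ref{thm:F}. The classical statistic is the squared $t$-statistic of $\bo y$ in the regression of $\X\bo B_0$ on $(\bo 1,\X\bo A,\bo y)$. Given the regressors, this $t$-statistic has $n-2-l\to\infty$ degrees of freedom and noncentrality $\bo B_0'\bo h(\bo B_0'\bSi\bo B_0)^{-1/2}\|\bo P_L\bo y\|$.

For (M), $\bo B_0=\bo b$ and $\|\bo P_L\bo y\|^2/n\to_p\beta$, so the noncentrality tends to $t\{\beta\tau/(1+\beta\tau)\}^{1/2}$. For (C), $\bo B_0\propto\bSi^{-1}\bo b$, and the columns of $\X\bo A$ may be taken to be $\bo S-t\bo g_2/\sqrt n,\bo g_3,\ldots,\bo g_p$. Regressing $\bo y$ on the first of them leaves the residual variance $\beta/(1+\beta\tau)+o_p(1)$. The other columns are independent noise and multiply this by $1-\gamma+o_p(1)$. The noncentrality thus tends to $t\{\beta\tau(1-\gamma)\}^{1/2}$.
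\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pp} and of \eqref{eq:eff}]
The augmented data follow a two-group model with the same $(\alpha_1,\tau)$. Write $\hs\propto(\tX,\tZ)\bo v$ with $\|\bo v\|=1$. In canonical coordinates, the cited theorems state that, after a choice of sign,
\begin{align*}
\sqrt n(\bo v-\bo e_1)\rightsquigarrow\mathcal N_d\{\bo 0,C_{\mathrm{PP}}(\beta\tau)^{-1}(\bo I_d-\bo e_1\bo e_1')\}.
\end{align*}
We have $\bo a'(\tX,\tZ)\bo v=t+\sqrt n\,v_2+o_p(1)$ and $\|\bo N(\tX,\tZ)\bo v\|^2=n\sum_{j>p}v_j^2+o_p(1)$. This proves the corollary.

Direct differentiation gives $\psi'(x)=(1+\beta\tau)\{1-\tau\Var(y\mid S=x)\}$, and $J=\E\{\psi'(S)\}$ yields the equality in \eqref{eq:eff}. If $f_1,f_2$ are the group densities of $S$, then $\E\{\Var(y\mid S)\}=\beta\int f_1f_2/f\le(\sqrt\beta/2)\int\sqrt{f_1f_2}=(\sqrt\beta/2)e^{-\tau/8}$.
\end{proof}

\subsection*{Optimality when $p=o(n)$}

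Put $D:=p+2m=\dim V^+$, and let $\omega_{\bo v}$ be the angle between a vector $\bo v$ and $\s$. The grid point nearest to the true $(\alpha_1,\tau)$ is at distance $O(1/n)$ from it.

\begin{lemma}\label{lem:select}
Let $\hat{\bo v}$ be the candidate selected in step iii), and $\omega$ the angle between $\hs^*$ and $\s$. Then
\begin{align*}
\sin^2\omega_{\hat{\bo v}}\le\{1+o_p(1)\}\min_{\bo v}\sin^2\omega_{\bo v},\qquad
\tan^2\omega=\{1+o_p(1)\}\frac dD\tan^2\omega_{\hat{\bo v}},
\end{align*}
where the minimum is over all candidates.
\end{lemma}

\begin{proof}
Given $(\s,V^+)$, the candidates are fixed and $V\ominus\s$ is uniform in $V^+\ominus\s$. For each candidate, $\|\bo v-\bo P_V\bo v\|^2=B_{\bo v}\sin^2\omega_{\bo v}$ with $B_{\bo v}\sim\mathrm{Beta}\{m/2,(d-1)/2\}$, and projection onto $V$ multiplies $\tan^2\omega_{\bo v}$ by $1-B_{\bo v}$. There are at most $4n^3$ candidates, and $d-1\ge m\ge\sqrt n$. Exponential tail bounds for chi-squared variables and a union bound show that $DB_{\bo v}/m$ and $D(1-B_{\bo v})/d$ tend to one in probability, uniformly in $\bo v$.
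\end{proof}

\begin{lemma}\label{lem:lik}
Given $\s$, let $V^+$ be a uniform $D$-dimensional subspace of $\bo 1^\perp$ containing $\s$, where $D\to\infty$ and $D=o(n)$. The likelihood candidate $\bo v$ at the nearest grid point satisfies $(n/D)\sin^2\omega_{\bo v}\to_p1/(J-1)$.
\end{lemma}

\begin{proof}
We have
\begin{align}\label{eq:logf}
\log f(x)=-(1+\beta\tau)x^2/2+f_0(x),
\end{align}
where $f_0$ is the logarithm of a sum of exponentials of two affine functions. Its first three derivatives are bounded. Integration by parts gives $\E\psi(S)=0$, $\E\{S\psi(S)\}=1$ and $\E\psi'(S)=J$. The grid versions of $f_0'$ and $f_0''$ converge uniformly to the true ones, so using them changes none of the limits below. We keep the same notation for the grid versions.

Let $U:=V^+\ominus\s$. We first show that, for every Lipschitz function $H$ on $\mathbb R^2$,
\begin{align}\label{eq:ulln}
\sup_{\bo w\in U,\,\|\bo w\|=1}\Big|\frac1n\sum_iH(\sqrt n\,s_i,\sqrt n\,w_i)-\E H(S,g)\Big|\to_p0,
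\end{align}
where $S$ and $g$ are independent. Realize $U$ as the span of $(\bo I-\bo P)\bo G$, where $\bo P$ projects onto $\mathrm{span}(\bo 1,\s)$ and $\bo G$ is an independent $n\times(D-1)$ standard normal matrix. All singular values of $\bo G/\sqrt n$ tend to one, and $\|\bo P\bo G\|=O_p(\sqrt D)$. Hence, uniformly in $\bo w$, the vector $\sqrt n\,\bo w$ is within $o_p(\sqrt n)$ of $\bo G\bo c$ for some unit vector $\bo c$. Also $\|\sqrt n\,\s-\bo S\|=O_p(1)$. Given $\bo S$, Gaussian concentration shows that $n^{-1}\sum_iH\{S_i,(\bo G\bo c)_i\}$ deviates from its mean by a fixed amount with probability exponentially small in $n$. That mean does not depend on $\bo c$ and tends to $\E H(S,g)$. An $\varepsilon$-net for $\bo c$ has $e^{o(n)}$ points, and \eqref{eq:ulln} follows.

Write a unit vector of $V^+$ as $c\s+\sqrt{1-c^2}\,\bo w$. The quadratic part of \eqref{eq:logf} contributes a constant to the index. By \eqref{eq:ulln} and equicontinuity in $c$, the index divided by $n$ converges uniformly to $\E\log f(S_c)$, where $S_c:=cS+\sqrt{1-c^2}\,g$. Let $\mathrm{Ent}$ denote differential entropy. The linear form of the entropy power inequality \citep{dembo1991} gives, for $|c|<1$,
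\begin{align*}
-\E\log f(S_c)\ge\mathrm{Ent}(S_c)\ge c^2\mathrm{Ent}(S)+(1-c^2)\mathrm{Ent}(g)>\mathrm{Ent}(S)=-\E\log f(S).
\end{align*}
The value $c=-1$ is also strictly inferior to $c=1$ unless $\alpha_1=1/2$. In that case the grid density is symmetric too, and we may change the sign of $\bo v$. Thus the maximizer has the form $\bo v=c\s+\varepsilon\bo w$ with $c\to_p1$ and $\varepsilon=\sin\omega_{\bo v}\to_p0$.

With $\psi$ applied coordinatewise, the Lagrange condition is $\bo P_{V^+}\psi(\sqrt n\,\bo v)=\Lambda\sqrt n\,\bo v$, where $\Lambda=\bo v'\psi(\sqrt n\,\bo v)/\sqrt n\to_p1$. Write $\psi(\sqrt n\,\bo v)=\psi(\sqrt n\,\s)+\sqrt n\,\boldsymbol\Delta(\bo v-\s)$, where $\boldsymbol\Delta$ is diagonal, its entries $\Delta_i$ are bounded, and $n^{-1}\sum_i|\Delta_i-\psi'(\sqrt n\,s_i)|\to_p0$.

Apply \eqref{eq:ulln} to $\psi'(x_1)\min(x_2^2,c_0)$ and to $\min(x_2^2,c_0)$. The first application gives $n^{-1}\sum_i\Delta_i\min(nw_i^2,c_0)\to_pJ\,\E\min(g^2,c_0)$. Since $\|\bo w\|=1$, the second shows that the truncated mass tends to $1-\E\min(g^2,c_0)$. Both limits are uniform over unit vectors $\bo w\in U$. Letting $c_0\to\infty$, we obtain $\|\bo P_U\boldsymbol\Delta\bo P_U-J\bo P_U\|_{\mathrm{op}}\to_p0$.

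Now project the Lagrange condition onto $U$. As $\|\bo v-\s-\varepsilon\bo w\|\le\varepsilon^2$, this gives
\begin{align*}
\sqrt n\,\varepsilon\,\{J-1+o_p(1)\}=\|\bo P_U\psi(\sqrt n\,\s)\|.
\end{align*}
Finally, $\|(\bo I-\bo P)\psi(\sqrt n\,\s)\|^2/n\to_pJ-1$, and $U$ is uniform in the range of $\bo I-\bo P$ given $\s$. The square of the right-hand side is therefore $D\{J-1+o_p(1)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}, part 1)]
Lemmas \ref{lem:select} and \ref{lem:lik} give $\kappa_n^2\ge J-1-o_p(1)$ for $\hs^*$. By Theorem \ref{thm:power}, $\liminf\pi_n^*(t)\ge\Pi(t,\sqrt{J-1})$.

For the upper bound, change coordinates so that $\bo b=\bo e_2$. Let $P^{\varepsilon}$ be the distribution of $\bo x$ under which
\begin{align}\label{eq:path}
x_1+c\varepsilon x_2,\quad x_2-\varepsilon x_1,\quad x_3,\ldots,x_p
\end{align}
are independent, the first with density $f$ and the others standard normal. Take $c=1/J$ for (M), and $c=1$ for (C). In both cases $P^\varepsilon$ is a two-group model with the given $(\alpha_1,\tau)$ and $\rho=\varepsilon/\sqrt{1+\varepsilon^2}$. Hence $P^{\pm t/\sqrt n}\in\mathcal P_n(t)$.

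The likelihood ratios involve only $(x_1,x_2)$. The density is smooth in $\varepsilon$ with finite and continuous Fisher information, so the family is locally asymptotically normal \citep[Lemma 7.6 and Theorem 7.2]{vaart1998}. Its score at zero is $x_2\{x_1-c\psi(x_1)\}$, which has variance $1-2c+c^2J=\lambda(\sqrt{J-1})^2$. In the limiting normal shift experiment, the Neyman--Pearson lemma shows that the two-sided test maximizes the average power at $\pm t$. By Theorem 15.1 of \citet{vaart1998}, the upper limit of the average power of $\phi_n$ at $P^{\pm t/\sqrt n}$ is at most $\Pi(t,\sqrt{J-1})$. This bound applies also to the test based on $\hs^*$, completing the proof.
\end{proof}

\subsection*{Optimality in proportional dimension}

For a function $\ell$ and $q\in[0,1]$, put $\ell_q(x):=\E\,\ell(\sqrt q\,x+\sqrt{1-q}\,g)$. If $\ell$ is the density of a variable $Y$ with respect to $\mathcal N(0,1)$, then $\ell_q$ is the density of $\sqrt q\,Y+\sqrt{1-q}\,g$, with $g$ independent of $Y$, with respect to the same measure.

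\begin{lemma}\label{lem:proj}
Let $\mu$ be the distribution of a random unit vector $\s$ in a Euclidean space of dimension at least two. Let $q$ and $\bo v$ be the largest eigenvalue and a corresponding unit eigenvector of $\E(\s\s')$, and put $\bGa:=\Cov\{\mathrm{vec}(\s\s')\}$. If $\ell$ is even and Lipschitz, and $\bo g$ is a standard normal vector, then
\begin{align*}
\E\Big\{\int\ell(\bo g'\s)\,\mu(d\s)-\ell_q(\bo g'\bo v)\Big\}^2\le6\,\mathrm{Lip}(\ell)^2\,\|\bGa\|^{1/4}.
\end{align*}
\end{lemma}

\begin{proof}
Assume that $\mathrm{Lip}(\ell)=1$, and put $e:=\|\bGa\|\le1$. For symmetric $\bo H$ we have $\Var(\s'\bo H\s)\le e\|\bo H\|^2$. Let $(q_2,\bo v_2)$ be the second eigenpair, $c:=\s'\bo v$ and $c_2:=\s'\bo v_2$. Then $c^2$ and $c_2^2$ have variance at most $e$, and $\E(c^2c_2^2)=\Var(cc_2)\le e/2$. It follows that $q_2^2\le\E(c^2)\E(c_2^2)\le3e/2$. If $\bo w:=\s-c\bo v$ and $\bo w^*$ is an independent copy, then $\E(\bo w'\bo w^*)^2$ is the sum of the squared eigenvalues other than the first. This is at most $q_2$, since the eigenvalues sum to one.

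Condition on $x:=\bo g'\bo v$. The covariance of $1$-Lipschitz functions of two jointly normal variables is at most the absolute covariance of the variables. Hence the conditional variance of the integral is at most $\E|\bo w'\bo w^*|\le(3e/2)^{1/4}$. As $\ell$ is even, its conditional mean is $\int\ell_{c^2}(x)\,d\mu$. Since $|\ell_{c^2}(x)-\ell_q(x)|\le|c^2-q|^{1/2}(|x|+1)$, the mean squared bias is at most $4\E|c^2-q|\le4\sqrt e$. Adding the two bounds proves the lemma.
\end{proof}

We next define the exceptional dimensions. Extend the canonical columns to $\bo S,\bo g_2,\ldots,\bo g_{n-1}$, and let $V_j$ be the span of the first $j$ after centering. We identify $(V_X,V,V^+)$ with $(V_p,V_{p+m},V_{p+2m})$. Given $V_j$, the larger spaces are independent of $\s$ and of the smaller spaces. Hence $\bo M_j:=\E(\s\s'\mid V_j)$ is a reversed martingale. With $\nu_j:=\E\|\bo M_j\|^2\in[0,1]$, this gives
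\begin{align}\label{eq:mart}
\E\|\bo M_i-\bo M_j\|^2=\nu_i-\nu_j,\qquad i\le j.
\end{align}
Let $\varepsilon_n$ be the expected squared distance between $\s$ and the closest coordinate permutation of an independent copy of $\s$. The empirical distribution of $\sqrt n\,\s$ converges to $f$ in quadratic Wasserstein distance, so $\varepsilon_n\to0$ by bounded convergence. Put
\begin{align*}
k:=\lceil n(\varepsilon_n+1/n)^{1/4}\rceil,\qquad\delta:=\sqrt{k/n}.
\end{align*}
Then $k=o(n)$, and $k\ge2m$ for large $n$. Let $\mathcal E_n$ consist of those $p<n$ for which $p\le k$, $p\ge n-k$ or $\nu_{p-k}-\nu_{p+k}>\delta$. The last differences sum to at most $2k$, so $|\mathcal E_n|\le2k+2k/\delta=o(n)$.

\begin{lemma}\label{lem:conc}
Let $n\to\infty$ with $p\notin\mathcal E_n$, and let $\hat q$ be the largest eigenvalue of $\bo M_p$. Then $\|\Cov\{\mathrm{vec}(\s\s')\mid V_p\}\|\to_p0$ and $\hat q-\E(\hat q)\to_p0$.
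\end{lemma}

\begin{proof}
\textit{Step 1: auxiliary observations.} Given $(\s,V_p)$, let $\bet_1,\ldots,\bet_k$ be independent $\mathcal N(\bo 0,\bo P_{V_p}-\s\s'/2)$. Put $\mathcal F_j:=\sigma(V_p,\bet_1,\ldots,\bet_j)$, $\bo M^{(j)}:=\E(\s\s'\mid\mathcal F_j)$ and $\bGa_j:=\Cov\{\mathrm{vec}(\s\s')\mid\mathcal F_j\}$.

These observations can be generated from $(V_{p-k},V_p)$ and independent randomness. Indeed, $k$ independent standard normal vectors of $V_p\ominus\s$ span a uniform $k$-dimensional subspace of it, which is also the distribution of $V_p\ominus V_{p-k}$. Given this span, their distribution is invariant under its orthogonal maps and has a Wishart Gram matrix, so it does not involve $\s$. Adding independent standard normal vectors of $V_p$ and dividing by $\sqrt2$ produces the $\bet_j$. Under this coupling $\bo M^{(j)}=\E(\bo M_{p-k}\mid\mathcal F_j)$, and \eqref{eq:mart} gives
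\begin{align}\label{eq:small}
\E\|\bo M^{(j)}-\bo M^{(i)}\|^2\le\nu_{p-k}-\nu_p\le\delta,\qquad0\le i\le j\le k.
\end{align}

\textit{Step 2: the posterior covariance.} Fix $j<k$ and work conditionally on $\mathcal F_j$. Let $Y$ be an entry of $\s\s'$, let $\bo H:=\Cov(Y,\s\s')$, and put $T:=\bet_{j+1}'\bo H\bet_{j+1}-\mathrm{tr}(\bo H)$. Then $\E(T\mid\s)=-\s'\bo H\s/2$ and $\E(T^2)\le3\|\bo H\|^2$. Therefore
\begin{align*}
\|\bo H\|^4/4=\Cov(Y,T)^2=\Cov\{\E(Y\mid\mathcal F_{j+1}),T\}^2\le3\|\bo H\|^2\,\Var\{\E(Y\mid\mathcal F_{j+1})\}.
\end{align*}
Cancel $\|\bo H\|^2$, sum over the entries and take expectations. By \eqref{eq:small},
\begin{align}\label{eq:pin}
\E\|\bGa_j\|^2\le12\,\E\|\bo M^{(j+1)}-\bo M^{(j)}\|^2\le12\delta.
\end{align}
The case $j=0$ is the first claim.

\textit{Step 3: expressing $\hat q$ through a log-likelihood.} Let $\ell(x):=\sqrt2\,e^{-x^2/2}$. Given $(\s,V_p)$, each $\bet_j$ has density $\ell(\bet'\s)$ with respect to the standard normal distribution on $V_p$. Let $f_*$ be the density of $\s$ on the unit sphere of $\bo 1^\perp$. By Bayes' formula, the density of $\s$ given $V_p$ is proportional to $f_*$ on the unit sphere of $V_p$. Integrating with respect to the uniform distribution on that sphere, define
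\begin{align*}
\Phi_j:=\log\int f_*(\bo v)\prod_{i\le j}\ell(\bet_i'\bo v)\,d\bo v.
\end{align*}
Then $\Phi_{j+1}-\Phi_j=\log\bar\ell_j(\bet_{j+1})$, where $\bar\ell_j(\bet):=\E\{\ell(\bet'\s)\mid\mathcal F_j\}\le\sqrt2$ is the conditional density of $\bet_{j+1}$. The increment has conditional mean $\int\bar\ell_j\log\bar\ell_j$ and bounded conditional second moment $\int\bar\ell_j\log^2\bar\ell_j$.

The function $\ell_q$ is the density of $\mathcal N(0,1-q/2)$ with respect to $\mathcal N(0,1)$, so
\begin{align*}
I(q):=\E\{\ell_q(g)\log\ell_q(g)\}=-\{q/2+\log(1-q/2)\}/2.
\end{align*}
The largest eigenvalue of $\bo M^{(j)}$ is within $\|\bo M^{(j)}-\bo M^{(0)}\|$ of $\hat q$, and $x\log x$ is uniformly continuous on $[0,\sqrt2]$. Thus Lemma \ref{lem:proj}, \eqref{eq:small} and \eqref{eq:pin} give $\max_{j<k}\E|\int\bar\ell_j\log\bar\ell_j-I(\hat q)|\to0$. The centered increments are martingale differences, and hence
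\begin{align}\label{eq:free}
(\Phi_k-\Phi_0)/k=I(\hat q)+o_p(1).
\end{align}

\textit{Step 4: concentration of $\Phi_0$ and $\Phi_k$.} Writing $\bo S=a\bo 1+b\sqrt n\,\bo v$ with $b>0$, we have
\begin{align*}
f_*(\bo v)\propto\int_0^\infty\!\!\int_{\mathbb R}b^{n-2}\prod_if(a+b\sqrt n\,v_i)\,da\,db.
\end{align*}
By \eqref{eq:logf}, the integrand equals $b^{n-2}\exp[-n\{(1+\beta\tau)(a^2+b^2)/2+O(1+|a|+b)\}]$, uniformly in $\bo v$. Its mass on $[0,1]\times[1,2]$ is at least $e^{-Cn}$. For a sufficiently large constant $b_0$, the integral of $b$ times the integrand over $b>b_0$ is smaller than this. Hence $\E(b\mid\bo v)\le C$. The quadratic term does not depend on $\bo v$, so the spherical gradient of the log-integrand has norm at most $Cnb$. It follows that $\log f_*$ is $Cn$-Lipschitz.

Fix a $p$-dimensional subspace $V_0\subset\bo 1^\perp$ and a unit vector $\bo e\in V_0$. Let $\bo O_{\s}$ be a rotation of $\bo 1^\perp$ taking $\bo e$ to $\s$, and let $\bo O$ be a uniform rotation of $\bo 1^\perp$ fixing $\bo e$. Let $\bo G$ have $k$ independent $\mathcal N(\bo 0,\bo P_{V_0}-\bo e\bo e'/2)$ rows, with $\s,\bo O,\bo G$ independent. Applying $\bo O_{\s}\bo O$ to $V_0$ and to these rows realizes $V_p$ and the $\bet_j$. Up to an additive constant,
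\begin{align*}
\Phi_k=\log\int f_*(\bo O_{\s}\bo O\bo v)\exp(-\|\bo G\bo v\|^2/2)\,d\bo v,
\end{align*}
where $\bo v$ runs over the unit sphere of $V_0$. This is $Cn$-Lipschitz in $\bo O_{\s}\bo O$ for the operator norm, and hence for the Frobenius norm. Its gradient in $\bo G$ has norm at most $\|\bo G\|_{\mathrm{op}}$, and $\E\|\bo G\|_{\mathrm{op}}^2\le Cn$. The distribution of $\bo G$ satisfies a Poincar\'e inequality with constant one, and the uniform distribution on $SO(n-2)$ satisfies one with constant $O(1/n)$ \citep[Chapter 5]{meckes2019}. Thus $\Var(\Phi_k\mid\s)\le Cn$.

Any two unit vectors are related by a rotation whose operator distance from the identity equals their distance. Therefore $\E(\Phi_k\mid\s)$ is $Cn$-Lipschitz in $\s$. It is also permutation invariant, because $f_*$ is. Its variance is consequently at most $Cn^2\varepsilon_n$, and $\Var(\Phi_k)\le C(n+n^2\varepsilon_n)=o(k^2)$. The same argument without $\bo G$ applies to $\Phi_0$.

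By \eqref{eq:free}, $I(\hat q)$ differs from a deterministic sequence by $o_p(1)$. Since $I$ is continuous and strictly increasing on $[0,1]$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}, part 2)]
It suffices to argue along subsequences on which $q_n=\E(\hat q)$ converges, say to $q$. By Lemma \ref{lem:conc}, $\hat q\to_pq$.

The power function $\pi_n(t)$ of any invariant test is even and can be evaluated along the family \eqref{eq:path}. The Fisher information of that family is bounded for $|\varepsilon|\le1$. Bounding total variation by Hellinger distance, we obtain
\begin{align}\label{eq:lip}
|\pi_n(t)-\pi_n(t')|\le C|t-t'|,\qquad|t|,|t'|\le\sqrt n.
\end{align}

\textit{Step 1: the power of $\hs^*$.} Let $\hat{\bo M}$ be $\E(\s\s'\mid V^+)$ computed at the nearest grid point, and $\bo v^+$ the corresponding posterior candidate. The squared Hellinger distance between the true and grid versions of $f$ is $O(n^{-2})$. The two distributions of $(\s,V^+)$ therefore merge in total variation, which implies that $\|\hat{\bo M}-\bo M_{p+2m}\|\to_p0$. By \eqref{eq:mart} and $2m\le k$, also $\|\hat{\bo M}-\bo M_p\|\to_p0$.

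Given $(V_p,V^+)$, the variable $(\s'\bo v^+)^2$ thus has mean $(\bo v^+)'\bo M_p\bo v^+=q+o_p(1)$. Its conditional variance is $o_p(1)$ by Lemma \ref{lem:conc}. Hence $\cos^2\omega_{\bo v^+}\to_pq$, and Lemma \ref{lem:select} gives $\cos^2\omega\ge q-o_p(1)$ for $\hs^*$.

If $q=1$, Theorem \ref{thm:power} would give $\pi_n^*(t)\to1$ for (C) at every $t\ne0$. This contradicts \eqref{eq:lip} and $\pi_n^*(0)=\alpha$. So $q<1$, and with $\kappa^2:=\gamma q/(1-q)$, Theorem \ref{thm:power} gives $\liminf\pi_n^*(t)\ge\Pi(t,\kappa)$.

\textit{Step 2: averaging over alternatives.} Let $\phi_n=\phi_n(V_p,\bo a)$ be an invariant test, so that it is even in $\bo a$, and let $\pi_n$ be its power function. In canonical coordinates, draw $t$ independently of the data from a smooth, even and compactly supported density $w$. Let $\ell$ now be the density of $\sqrt\gamma\,z(t)$ with respect to $\mathcal N(0,1)$. It is even, bounded and Lipschitz. For (C) this is immediate. For (M) it holds because $\sqrt\gamma\,z(t)$ is a normal mixture with bounded means and variance $\gamma<1$.

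By Lemma \ref{lem:rho} and a change of variables in $t$, the conditional distributions of $\sqrt p\,\bo a'\s$ and $\sqrt\gamma\,z(t)$ given the data merge in total variation, in probability. The latter variable is independent of $(\s,V_p)$. Moreover, the proof of Theorem \ref{thm:reg}, applied without noise columns, shows that given $(\s,V_p,\bo a'\s)$ the remaining component of $\bo a$ has a uniform direction in $V_p\ominus\s$.

Compare $\bo a$ with $\bo g/\|\bo g\|$, where $\bo g$ has density $\ell(\bo g'\s)$ with respect to the standard normal distribution on $V_p$. This vector has the same conditional uniformity. Its inner product with $\sqrt p\,\s$ is $\sqrt p\,Y/(Y^2+\chi^2_{p-1})^{1/2}$, where $Y$ is distributed as $\sqrt\gamma\,z(t)$. Conditioning on the independent chi-squared variable and changing variables shows that this converges to $Y$ in total variation. The two joint distributions with $(\s,V_p)$ therefore merge, and
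\begin{align}\label{eq:avg}
\int\pi_n(t)w(t)\,dt=\E\{\phi_n(V_p,\bo g/\|\bo g\|)\,\ell(\bo g'\s)\}+o(1),
\end{align}
where $\bo g$ is now standard normal on $V_p$ given $(\s,V_p)$.

\textit{Step 3: reduction to one normal observation.} Let $\bo v$ be a leading unit eigenvector of $\bo M_p$. Condition on $(V_p,\bo g)$ in \eqref{eq:avg}. By Lemmas \ref{lem:proj} and \ref{lem:conc}, replacing $\ell(\bo g'\s)$ with $\ell_q(\bo g'\bo v)$ changes the expectation by $o(1)$. The variable $\bo g'\bo v$ is standard normal, and
\begin{align*}
\bar\phi_n(x):=\E\{\phi_n(V_p,\bo g/\|\bo g\|)\mid\bo g'\bo v=x\}
\end{align*}
is an even test function that does not depend on $w$. By the interpretation of $\ell_q$ as a density,
\begin{align*}
\int\pi_nw=\int\bar\pi_nw+o(1),\qquad\bar\pi_n(t):=\E\,\bar\phi_n\{\sqrt{q\gamma}\,z(t)+\sqrt{1-q}\,g\}.
\end{align*}
For fixed $t$, the argument of $\bar\phi_n$ is normal with a positive variance that does not depend on $t$. For both (M) and (C), its mean divided by its standard deviation is $t\lambda(\kappa)$. Hence the functions $\bar\pi_n$ are even and uniformly Lipschitz. Letting $w$ concentrate near $\pm t$ and using \eqref{eq:lip}, we obtain $\pi_n(t)-\bar\pi_n(t)\to0$ for every $t$.

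In particular, $\limsup\bar\pi_n(0)\le\alpha$. Among even tests of a normal mean, the two-sided test is most powerful by the Neyman--Pearson lemma. Therefore $\limsup\pi_n(t)\le\Pi(t,\kappa)$. This bound applies also to $\pi_n^*$, and together with Step 1 it completes the proof.
\end{proof}

\end{document}
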